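# Sharp Trade-off Between Delay and Data Length in Data-Driven Inversion of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how long a noisy experiment must be to yield a delayed inverse of an unknown LTI system. The plant has $m$ inputs, $p$ outputs, order at most $n$ with $n\ge mL$, and poles in a fixed disc inside the unit circle. Both the plant and some stable $L$-delay inverse have gain at most $\kappa$, where $\kappa\ge2$. The experiment starts at rest, with inputs of norm at most one and white Gaussian output noise of variance $\sigma^2$. The goal is a stable LTI inverse with delay $\ell\ge L$, small $H_\infty$ error $\varepsilon$, and gain at most $\gamma$, where $\gamma\ge2\kappa$. In the worst case, the necessary and sufficient length is
$$1+\sigma^2\left(\varepsilon^{-2}+\sqrt p\,\varepsilon^{-1-\theta}+p\,\gamma^{-2}\varepsilon^{-2\theta}\right),$$
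up to factors independent of $p,\sigma,\ell,\varepsilon,\gamma$. Here $\theta=1/(2^{\lfloor \ell/L\rfloor}-1)$ for $\ell<(m+1)L$, and $\theta=0$ otherwise. Thus, with bounded gain, inversion is as expensive as identification at every delay below $2L$, and it can be cheaper by a factor of order $p$ at delay $2L$. The result is applied to data-driven disturbance observers.

## I. Introduction

The behavioral approach [1] represents a linear system by recorded trajectories. Eun, Lee and Shim [2] combined it with the $L$-delay invertibility of Sain and Massey [3]. From exact data they obtained an inverse and a disturbance observer without identifying the plant. In their theorem, every delay for which an inverse exists gives exact recovery, and a longer delay only raises the required order of excitation.

With noisy data, there is reason to expect a real advantage over identification. A plant with more outputs than inputs has many left inverses, and only one is needed. This leads to the question of the present paper: *how much data can any method save by inverting the plant instead of identifying it, and how does the saving depend on the delay?*

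We answer it, up to constant factors, for stable plants of bounded order $n\ge mL$ and bounded gain that have a bounded stable $L$-delay inverse, under white Gaussian output noise. The answer is a staircase. If the gain of the inverse is kept bounded, each output costs a number of samples proportional to
$$\varepsilon^{-2},\quad \varepsilon^{-2/3},\quad \varepsilon^{-2/7},\quad\dots,\quad \varepsilon^{-2/(2^m-1)},\quad 1$$
at the delays $L,2L,3L,\dots,mL,(m+1)L$. Intermediate delays bring no improvement. The lower bound covers every method that returns a stable LTI filter, including methods that choose the experiment by feedback.

Data-driven input reconstruction is also studied in [4], [5], and the stability of the resulting recursions in [4], [6], [7]. To our knowledge, the length of a noisy record needed for delayed inversion has not been determined.

The closest finite-sample result is that of Zhang, Talebi and Li [8]. They show that identifying a low-order system with $p$ noisy outputs takes order $p/\varepsilon^2$ samples, up to logarithms. We borrow their plan of projecting the outputs with one record and fitting a small model with another. Their analysis requires the projection to be accurate, whereas ours allows it to be nearly orthogonal to the true output subspace.

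Thresholds of order $\sqrt p$ are known in static problems, such as estimating a norm [9], [10] and regression with many weak instruments [11]. Sample splitting [12] and the comparison of mixture priors [9] come from that literature. Repeated squaring, which shapes our hard plants, is familiar from error bounds for matrix inequalities [13]. The contribution here is the exact dependence on the delay, jointly with the error, the gain and the number of outputs.

Section II reviews invertibility and states the problem. Section III proves the matching bounds. Section IV treats disturbance observers, and Section V concludes.

## II. Review of Invertibility and Problem Setting

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k)+\sigma w(k),\tag{1}$$
where $u\in\mathbb R^m$, $y\in\mathbb R^p$, $x(0)=0$, $\sigma>0$, and the $w(k)$ are independent $\mathcal N(0,I_p)$ vectors. Its transfer matrix is $G(z)=C(zI-A)^{-1}B+D$.

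A transfer matrix is called *stable* if it is real, rational and proper, with all poles in $|z|<1$. We then write $H=\sum_{j\ge0}H_jz^{-j}$ and $\|H\|_\infty=\max_{|z|=1}\|H(z)\|$, so that $\|H_j\|\le\|H\|_\infty$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A *standard Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

**Definition 1** (see [3]). A proper $K$ is an *$L$-delay inverse* of $G$ if $KG=z^{-L}I_m$. The least such $L$ is the *inherent delay*.

Throughout, fix integers $m\ge1$, $L\ge0$, $n\ge mL$, and numbers $0\le\rho<1$, $\kappa\ge2$. A *constant* is a positive number depending only on these five parameters. The symbols $\lesssim$ and $\asymp$ hide constants.

Let $\mathcal R_n$ be the set of transfer matrices with $m$ columns that have a realization of order at most $n$ and spectral radius at most $\rho$. For $p\ge m$, let $\mathcal G_p$ be the set of $p\times m$ matrices $G\in\mathcal R_n$ that satisfy $\|G\|_\infty\le\kappa$ and have a stable $L$-delay inverse $K_0$ with $\|K_0\|_\infty\le\kappa$.

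**Definition 2.** A stable $K$ is an *$(\ell,\varepsilon,\gamma)$-inverse* of $G$ if
$$\|KG-z^{-\ell}I\|_\infty\le\varepsilon,\qquad \|K\|_\infty\le\gamma .$$

The estimate $\hat u=Ky$ satisfies $\hat u-z^{-\ell}u=(KG-z^{-\ell}I)u+\sigma Kw$. Hence $\varepsilon$ bounds the distortion and $\gamma$ bounds the amplification of sensor noise. We allow $\gamma=\infty$.

**Definition 3.** A *method of length $T$* chooses $u(0),\dots,u(T-1)$ with $\|u(k)\|\le1$, and then returns a stable $K$. Each choice is a measurable function of the earlier outputs and an independent random seed, and may use all parameters other than $G$. The method is *successful* if, for every $G\in\mathcal G_p$, it returns an $(\ell,\varepsilon,\gamma)$-inverse with probability at least $0.9$. The least length of a successful method is $T^*$.

For $\ell\ge L$, define
$$\theta=\begin{cases}\dfrac1{2^\nu-1}\ \text{ with }\nu=\lfloor\ell/L\rfloor, & \ell<(m+1)L,\\[2mm] 0, & \ell\ge(m+1)L.\end{cases}\tag{2}$$
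In the first case, $L\ge1$ and $1\le\nu\le m$. In the second case, $R^{-1/\theta}$ is read as $0$.

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the chain rule for the Kullback–Leibler divergence, and the bound
$$\mathrm{KL}\big(\mathcal N(x_0,a_0I_q)\,\|\,\mathcal N(x_1,a_1I_q)\big)\le\frac{\|x_0-x_1\|^2}{2a_1}+\frac{q(a_0-a_1)^2}{2a_0a_1}.\tag{3}$$
The last follows from the exact Gaussian formula and $\ln x\ge1-1/x$.

## III. Data Length for the Construction of Inverse Systems

Lemmas 1–3 prepare the upper bound, and Lemmas 4–5 the lower bound. Put $r=m(2n+1)$ and $\zeta=10r$. The first lemma reduces an experiment to two noisy matrices.

**Lemma 1.** *There are constants $h\in\mathbb N$ and $\beta$ with the following property. For every $N\ge1$, a fixed input of length $2mhN$ with $\|u(k)\|\le1$ yields two $p\times r$ data matrices*
$$Y_i=\Lambda_i(G)+sZ_i,\qquad s=\sigma/\sqrt N,\quad i=1,2,$$
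*where $Z_1,Z_2$ are independent standard Gaussian matrices. The maps $\Lambda_i$ are known and linear, commute with left multiplication by constant matrices, and satisfy*
$$\|H\|_\infty\le\beta\|\Lambda_i(H)\|\qquad\text{for all }H\in\mathcal R_{2n}.\tag{4}$$

*Proof.* Let $H\in\mathcal R_{2n}$ have state matrix $A_H$. Put $[H]=[H_0\ \cdots\ H_{2n}]$ and $\chi=\det(I-z^{-1}A_H)$. Then $\chi H$ is a polynomial in $z^{-1}$ of degree at most $2n$, whose coefficients have norm at most $4^n\|[H]\|$. On the circle $|z|=\rho_1:=(1+\rho)/2$, we have $|\chi|\ge(1-\rho/\rho_1)^{2n}$. Cauchy's estimate therefore gives a constant $c_0$ with
$$\|H_j\|\le c_0\rho_1^j\|[H]\|\qquad(j\ge0).$$
Choose $h>2n$ so that $c_0\sqrt r\sum_{j\ge h}\rho_1^j\le1/2$.

Apply a unit impulse every $h$ steps, cycling through the input channels. Each half of the experiment contains $N$ impulses per channel. For each channel and each $j=0,\dots,2n$, average the outputs observed $j$ steps after these $N$ impulses. The averages from the $i$th half are the columns of $Y_i$. Different averages use disjoint samples, which gives the stated noise distribution.

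Each column of $\Lambda_i(H)-[H]$ is caused by earlier impulses and has norm at most $\sum_{j\ge h}\|H_j\|$. Hence $\|\Lambda_i(H)-[H]\|\le\|[H]\|/2$, and (4) holds with $\beta=2c_0/(1-\rho_1)$. ∎

For $G\in\mathcal G_p$, take the singular value decomposition
$$M:=\Lambda_1(G)=\sum_i\mu_i\xi_i\psi_i^T,\qquad\mu_1\ge\mu_2\ge\dots>0,$$
which has at most $r$ terms. For $t\ge0$, define
$$\Pi_t=\sum_{\mu_i>t}\xi_i\xi_i^T,\qquad M_t=\sum_{\mu_i>t}\mu_i^{-1}\xi_i\psi_i^T .$$
Then $\Pi_t=M_tM^T$ and $\|M_t\|\le1/t$. By (4),
$$\|(I-\Pi_t)G\|_\infty\le\beta t,\qquad\|\xi_i^TG\|_\infty\le\beta\mu_i.\tag{5}$$
In particular, $\Pi_0G=G$.

Directions $\xi_i$ with small $\mu_i$ are hard to learn. A filter $QM^T$ with moderate $Q$ uses each direction only in proportion to its strength. The next lemma shows that extra delay makes such filters accurate.

**Lemma 2.** *There is a constant $R_0\ge1$ such that, for all $G\in\mathcal G_p$, $\ell\ge L$ and $R\ge R_0$, some $K_*=QM^T$ with $Q$ stable satisfies*
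$$\|Q\|_\infty\lesssim R,\qquad\|K_*\|_\infty\le\tfrac32\kappa,\qquad\|K_*G-z^{-\ell}I\|_\infty\lesssim R^{-1/\theta}.$$

*Proof.* Multiplication by a delay preserves norms. It therefore suffices to treat $\ell=\nu L$ when $\theta>0$, and $\ell=(m+1)L$ when $\theta=0$.

*Case $\theta>0$.* For $j=1,\dots,\nu$, put
$$t_j=R^{-2^{j-1}},\qquad E_j=K_0(I-\Pi_{t_j})G=z^{-L}I-K_0\Pi_{t_j}G .$$
By (5), $\|E_j\|_\infty\le\kappa\beta t_j$. Define
$$Q=\sum_{j=1}^{\nu}z^{-(\nu-j)L}E_1\cdots E_{j-1}K_0M_{t_j}.$$
Since $t_1\cdots t_{j-1}/t_j=R$, we have $\|Q\|_\infty\lesssim R$. For $R\ge3\kappa\beta$, we also have $\|K_*\|_\infty\le\kappa\sum_{j\ge0}(\kappa\beta/R)^j\le3\kappa/2$. Finally, the sum
$$K_*G=\sum_{j=1}^\nu z^{-(\nu-j)L}E_1\cdots E_{j-1}(z^{-L}I-E_j)$$
telescopes to $z^{-\nu L}I-E_1\cdots E_\nu$. The error bound follows from $t_1\cdots t_\nu=R^{-(2^\nu-1)}$.

*Case $\theta=0$.* Put $f_i=K_0\xi_i$ and $g_i=\xi_i^TG$, so that $\sum_if_ig_i=z^{-L}I$. For a set $\mathcal I$ of $m$ indices, let $f_{\mathcal I}$ have columns $f_i$ and let $g_{\mathcal I}$ have rows $g_i$, $i\in\mathcal I$. The Cauchy–Binet formula gives
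$$\sum_{\mathcal I}\det f_{\mathcal I}\,\det g_{\mathcal I}=z^{-mL}.\tag{6}$$

We claim that, for every $\mathcal I$ and $j$, there are stable scalars $c_{\mathcal Iji}$ with
$$(\det g_{\mathcal I})\,g_j=\sum_{i\le j}c_{\mathcal Iji}\,g_i,\qquad\|c_{\mathcal Iji}\|_\infty\le\kappa^{m-1}\beta\mu_j.\tag{7}$$
If $\max\mathcal I\ge j$, then $g_{\mathcal I}$ has a row of norm at most $\beta\mu_j$. By Hadamard's inequality, the single coefficient $c_{\mathcal Ijj}=\det g_{\mathcal I}$ suffices. If $\max\mathcal I<j$, write the left side as $g_j\operatorname{adj}(g_{\mathcal I})\,g_{\mathcal I}$. Each entry of $g_j\operatorname{adj}(g_{\mathcal I})$ is the determinant of $g_{\mathcal I}$ with one row replaced by $g_j$, so it obeys the same bound. This proves (7).

For $t>0$, define
$$K_*=z^{-mL}K_0\Pi_t+\sum_{j:\,\mu_j\le t}\ \sum_{\mathcal I}\ \sum_{i\le j}(\det f_{\mathcal I})\,c_{\mathcal Iji}\,f_j\xi_i^T .$$
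By (6) and (7), $K_*G=z^{-mL}\sum_jf_jg_j=z^{-(m+1)L}I$. The triple sum has norm $\lesssim t$, so a small constant $t$ gives $\|K_*\|_\infty\le3\kappa/2$. Now substitute $\Pi_t=M_tM^T$ and $\xi_i^T=\mu_i^{-1}\psi_i^TM^T$. Since $\mu_j/\mu_i\le1$ for $i\le j$, we obtain $K_*=QM^T$ with $\|Q\|_\infty\lesssim1$. ∎

We next replace the unknown $M$ by the measured $Y_1$. The two matrices need not be close.

**Lemma 3.** *There is a constant $c_1$ such that, under the assumptions of Lemma 2, with probability at least $0.98$ some $K_1=Q_1Y_1^T$ with $Q_1$ stable satisfies*
$$\|K_1\|_\infty\le\tfrac32\kappa+c_1Rs\sqrt p,\qquad\|K_1G-z^{-\ell}I\|_\infty\le c_1(R^{-1/\theta}+s).$$

*Proof.* By Markov's inequality, with probability at least $0.98$ we have both $\|\Pi_0Z_1\|_F\le\zeta$ and $\|Z_1\|_F\le\zeta\sqrt p$. Assume this, and put $t=2\zeta s$.

Let $U$ and $V$ have the columns $\xi_i$ and $\psi_i$ with $\mu_i>t$, and let $\Sigma$ be the diagonal matrix of these $\mu_i$. If there are none, the products below that involve $U$ or $V$ are zero. Since $\|s\Sigma^{-1}U^TZ_1V\|\le1/2$, the matrix $\Theta=(I+s\Sigma^{-1}U^TZ_1V)^{-1}$ exists and has norm at most $2$. From $MV=U\Sigma$, we get
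$$Y_1V\Theta\Sigma^{-1}=U+s(I-\Pi_t)Z_1V\Theta\Sigma^{-1}.$$
Take $K_*$ and $Q$ from Lemma 2, and note that $K_*U\Sigma^{-1}=QV$. Define
$$K_1=K_*U\,(Y_1V\Theta\Sigma^{-1})^T=K_*\Pi_t+s\,QV\Theta^TV^TZ_1^T(I-\Pi_t).$$
The gain bound follows from $\|Q\|_\infty\lesssim R$.

For the error, use instead $\|QV\|_\infty\le3\kappa/(2t)$. Since $(I-\Pi_t)G=\Pi_0(I-\Pi_t)G$, (5) gives $\|Z_1^T(I-\Pi_t)G\|_\infty\le\zeta\beta t$. Therefore
$$\|(K_1-K_*)G\|_\infty\le\tfrac32\kappa\beta t+s\cdot\frac{3\kappa}{2t}\cdot2\zeta\beta t=6\kappa\beta\zeta s .$$
Lemma 2 completes the proof. ∎

The lower bound rests on a converse: if a short experiment succeeds, then there is an accurate filter that uses each unknown direction only in proportion to its strength. Consider the plants
$$G_X=\begin{bmatrix}G^0\\ XJ\end{bmatrix},\qquad X\in\mathbb R^{q\times m'},\quad m'\le m.\tag{8}$$
Here $G^0$ is fixed and stable with $p-q\ge0$ rows, and $J$ is either $[I_{m'}\ \ 0]$ or, with $m'=m$, the delay $z^{-L}I_m$. Given a diagonal $\Delta_0\succ0$ and $\delta>0$, put $\Delta_1=\Delta_0+\delta I$. For $i=0,1$, let $\pi_i$ be the distribution of $X=Z\Delta_i^{1/2}/\sqrt q$, where $Z$ is standard Gaussian.

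**Lemma 4.** *Assume that $G_X\in\mathcal G_p$ with probability at least $0.98$ under each $\pi_i$, and that a successful method of length $T\ge1$ exists. Suppose that $\alpha=T/(q\sigma^2)$ satisfies $\alpha\|\Delta_1\|\le1/2$ and at least one of*
$$\text{(a)}\ \ \gamma\sqrt{m\alpha}\le\frac{\varepsilon}{4\delta},\qquad\qquad\text{(b)}\ \ \alpha\delta\sqrt{mq}\le\frac1{16}.$$
*Then there are stable $F$ and $Q$ with*
$$\|FG^0+Q\Delta_0J-z^{-\ell}I\|_\infty\le\varepsilon,\qquad\|Q\|_\infty\le3\varepsilon/\delta.\tag{9}$$

*Proof.* Let $\mathbb P_i$ be the distribution of the data and the seed when $X\sim\pi_i$. The last $q$ outputs are $\bar y(k)=Xv(k)+\sigma\bar w(k)$, where $v=Ju$. The vector $v(k)$ is determined by the past and has norm at most one. Put
$$S_k=\frac1{q\sigma^2}\sum_{j<k}\bar y(j)v(j)^T,\quad W_k=\frac1{q\sigma^2}\sum_{j<k}v(j)v(j)^T,\quad\Gamma_{i,k}=(\Delta_i^{-1}+W_k)^{-1}.$$
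In the likelihood, only the conditional densities of the $\bar y(j)$ involve $X$. Hence, given the data before time $k$, the matrix $X$ is Gaussian with mean $S_k\Gamma_{i,k}$, and its rows are independent with covariance $\Gamma_{i,k}/q$.

We have $\|W_k\|\le\alpha$, $\Gamma_{0,k}=(I+\Delta_0W_k)^{-1}\Delta_0$, and
$$\Gamma_{1,k}-\Gamma_{0,k}=\delta\,(I+\Delta_0W_k)^{-1}(I+W_k\Delta_1)^{-1}.\tag{10}$$
Both inverses have norm at most $2$. Moreover, $S_k=XW_k+(q\sigma)^{-1}\sum_{j<k}\bar w(j)v(j)^T$, and the terms of this sum are martingale differences. Thus
$$\mathbb E_0\|S_k\|_F^2\le2\alpha^2\operatorname{tr}\Delta_0+2\alpha\le3m\alpha.\tag{11}$$

Write the returned filter as $K=[F\ \ H]$, conformably with (8). Let $\mathcal E_i$ be the event that $K$ is an $(\ell,\varepsilon,\gamma)$-inverse of the plant (8) at the conditional mean $X=S_T\Gamma_{i,T}$.

The set of all $X$ for which $K$ is such an inverse is convex. If it misses the conditional mean, then it is disjoint from its reflection through that mean, so its conditional probability is at most $1/2$. The overall failure probability under $\pi_i$ is at most $0.12$. Consequently,
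$$\mathbb P_i(\mathcal E_i^c)\le0.24 .$$
Set $Q=HS_T(I+\Delta_0W_T)^{-1}$. Then $Q\Delta_0=HS_T\Gamma_{0,T}$, so the first inequality in (9) holds on $\mathcal E_0$. It remains to find an outcome in $\mathcal E_0$ for which $Q$ is small.

Suppose that (a) holds. By (11), $\|S_T\|_F^2\le24m\alpha$ with $\mathbb P_0$-probability at least $7/8$. This event meets $\mathcal E_0$. On the intersection, $\|Q\|_\infty\le10\gamma\sqrt{m\alpha}\le3\varepsilon/\delta$.

Suppose that (b) holds. Given the past, the first $p-q$ outputs have the same distribution under both priors and are independent of $\bar y(k)$. Under $\mathbb P_i$, the conditional distribution of $\bar y(k)$ is
$$\mathcal N\Big(S_k\Gamma_{i,k}v(k),\ \big(\sigma^2+v(k)^T\Gamma_{i,k}v(k)/q\big)I_q\Big).$$
The chain rule, together with (3), (10) and (11), gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le T\left(\frac{24m\alpha\delta^2}{\sigma^2}+\frac{8\delta^2}{q\sigma^4}\right)\le32mq\alpha^2\delta^2\le\frac18 .$$
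So the total variation distance is at most $1/4$, and $\mathbb P_0(\mathcal E_0\cap\mathcal E_1)\ge1-0.24-0.49>0$. On this intersection, subtracting the two inversion errors and using (10) yields
$$\delta\,\|Q(I+W_T\Delta_1)^{-1}J\|_\infty\le2\varepsilon .$$
Right multiplication by $J$ preserves the norm, and $\|I+W_T\Delta_1\|\le3/2$. Hence $\|Q\|_\infty\le3\varepsilon/\delta$. ∎

We now construct plants for which (9) is impossible. Put $\varepsilon_0=4^{-2^m}/(10m)$.

**Lemma 5.** *There is a constant $p_0$ with the following property. Let $p\ge p_0$, $\ell\ge L$, $0<\varepsilon\le\varepsilon_0$, $b=10m\varepsilon$ and $\delta=b^{1+\theta}$. Then there are a family (8) with $q\ge p/2$ and a matrix $\Delta_0$ such that $\|\Delta_1\|\le2b^{2\theta}$, $G_X\in\mathcal G_p$ with probability at least $0.98$ under each $\pi_i$, and no stable $F,Q$ satisfy (9).*

*Proof.* By the law of large numbers, we may choose $p_0\ge2m$ so that, for all $q\ge p_0/2$ and $m'\le m$, the singular values of $Z/\sqrt q$ lie in $[2/3,3/2]$ with probability at least $0.98$. We check membership in $\mathcal G_p$ on this event. All plants below have order at most $mL$ and all poles at zero.

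*Case $\theta=0$.* Take $q=p$, $J=z^{-L}I$, $\Delta_0=I$, and no block $G^0$. Then $\|X\|\le2$, and the inverse $X^\dagger$ has norm at most $3/2$. The first inequality in (9) forces $\|Q\|_\infty\ge1-\varepsilon$, while the second gives $\|Q\|_\infty\le0.3$.

*Case $\theta>0$.* Put $\omega=b^\theta\le1/4$ and $\omega_j=\omega^{2^{\nu-j}}$ for $j=1,\dots,\nu$. These weights satisfy
$$\omega_1\cdots\omega_\nu=b,\qquad\omega_1\cdots\omega_{j-1}\,\omega_j^2=\omega^{2^\nu}=\delta.\tag{12}$$
Let $\Omega\in\mathbb R^{m\times m}$ be the weighted cyclic shift
$$\Omega e_j=\omega_je_{j+1}\ \ (j<\nu),\qquad\Omega e_\nu=\omega_\nu e_1,\qquad\Omega e_j=0\ \ (j>\nu).$$
Take
$$q=p-m,\qquad G^0=z^{-L}I-\Omega,\qquad J=[I_\nu\ \ 0],\qquad\Delta_0=\operatorname{diag}(\omega_1^2,\dots,\omega_\nu^2).$$
Then $\|\Delta_1\|\le2\omega^2$ and $\|G_X\|_\infty\le1+\omega+\frac32\sqrt2\,\omega<2$. The constant matrix $[I\ \ \Omega J^TX^\dagger]$ is an $L$-delay inverse. Since $\|\Omega J^T\Delta_i^{-1/2}\|\le1$, its norm is at most $\sqrt{1+9/4}<2$. Hence $G_X\in\mathcal G_p$.

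Write $\ell=\nu L+\ell_0$ with $0\le\ell_0<L$. For a stable $m\times m$ matrix $H$, define
$$\varphi(H)=\sum_{i\ge0}H_{\ell_0+iL}\,\Omega^ie_1 .$$
Then $\|\varphi(H)\|\le2\|H\|_\infty$ and $\varphi(z^{-\ell}I)=\Omega^\nu e_1=be_1$. For stable $F$,
$$\varphi(FG^0)=\sum_{i\ge0}\big(F_{\ell_0+(i-1)L}-F_{\ell_0+iL}\Omega\big)\Omega^ie_1=0,$$
because the sum telescopes and $F_{\ell_0-L}=0$ by causality.

By (12), $\|\Delta_0J\Omega^ie_1\|=\delta\,b^{\lfloor i/\nu\rfloor}$. Summing over $i$ gives $\|\varphi(Q\Delta_0J)\|\le2m\delta\|Q\|_\infty$. If (9) held, applying $\varphi$ would give
$$10m\varepsilon=b\le2\varepsilon+6m\varepsilon,$$
which is false. ∎

The five lemmas combine into the main result.

**Theorem 1.** *Fix $m\ge1$, $L\ge0$, $n\ge mL$, $0\le\rho<1$ and $\kappa\ge2$. For all $p\ge m$, $\sigma>0$, $\ell\ge L$, $0<\varepsilon\le\varepsilon_0$ and $\gamma\in[2\kappa,\infty]$,*
$$T^*\asymp1+\sigma^2\left(\frac1{\varepsilon^2}+\frac{\sqrt p}{\varepsilon^{1+\theta}}+\frac p{\gamma^2\varepsilon^{2\theta}}\right),\tag{13}$$
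*where $\theta$ is given by (2). The implied constants depend only on $m,L,n,\rho,\kappa$.*

*Proof. Upper bound.* Run the experiment of Lemma 1. Let the columns of $O$ be an orthonormal basis of the column space of $Y_1$, and put $P=O^TG\in\mathcal R_n$. Then
$$O^TY_2=\Lambda_2(P)+sO^TZ_2 .$$
Since $O$ is independent of $Z_2$, we have $\|O^TZ_2\|_F\le\zeta$ with probability at least $0.99$. Assume this event.

Choose $\hat P\in\mathcal R_n$ with
$$\|\Lambda_2(\hat P)-O^TY_2\|<2\zeta s.\tag{14}$$
This is possible because $P$ qualifies. As $\hat P-P\in\mathcal R_{2n}$, (4) gives $\|\hat P-P\|_\infty\le\eta:=3\beta\zeta s$. Therefore, if a stable $F$ satisfies
$$\|F\|_\infty<\gamma,\qquad\|F\hat P-z^{-\ell}I\|_\infty+\eta\|F\|_\infty<\varepsilon,\tag{15}$$
then $K=FO^T$ is an $(\ell,\varepsilon,\gamma)$-inverse of $G$.

To see that (15) is feasible, take $R=c_2\varepsilon^{-\theta}$ with $c_2=\max\{R_0,4c_1\}$. Then $c_1R^{-1/\theta}\le\varepsilon/4$. On the event of Lemma 3, the filter $F=K_1O$ satisfies $FP=K_1G$, and
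$$\|F\|_\infty\le\tfrac32\kappa+c_1Rs\sqrt p,$$
$$\|F\hat P-z^{-\ell}I\|_\infty+\eta\|F\|_\infty\le\tfrac14\varepsilon+c_1s+2\eta\left(\tfrac32\kappa+c_1Rs\sqrt p\right).$$
Since $3\kappa/2\le3\gamma/4$, (15) holds once $s/\varepsilon$, $Rs^2\sqrt p/\varepsilon$ and $Rs\sqrt p/\gamma$ are below a small constant. As $s^2=\sigma^2/N$, it suffices to take $N$ to be a constant multiple of the right side of (13). The success probability is at least $0.97$. The inequalities (14) and (15) are strict, so $\hat P$ and $F$ can be chosen measurably, as the first admissible elements of fixed countable dense lists.

*Lower bound.* Consider a successful method of length $T$. The plants $G=z^{-L}[I\ \ 0]^T$ and $(1+4\varepsilon)G$ both belong to $\mathcal G_p$. A common $(\ell,\varepsilon,\gamma)$-inverse would give
$$4\varepsilon(1-\varepsilon)\le4\varepsilon\|KG\|_\infty\le2\varepsilon,$$
which is false. So their data distributions have total variation distance at least $0.8$. By the chain rule, their divergence is at most $8T\varepsilon^2/\sigma^2$. Hence
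$$T\ge\max\{1,\ 0.16\,\sigma^2\varepsilon^{-2}\}.\tag{16}$$

Let $\Psi=\max\{\sqrt p\,\varepsilon^{-1-\theta},\ p\gamma^{-2}\varepsilon^{-2\theta}\}$. It remains to show that $T\gtrsim\sigma^2\Psi$. Since $\Psi\le p\varepsilon^{-2}$, this follows from (16) if $p<p_0$ or $\Psi\le\varepsilon^{-2}$. Assume neither holds. The first entry of the maximum is the geometric mean of $\varepsilon^{-2}$ and $p\varepsilon^{-2\theta}$, so in this case $\Psi\le p\varepsilon^{-2\theta}$.

Suppose that $T\le c\sigma^2\Psi$, and use the family of Lemma 5. Then $\alpha\le2c\Psi/p$, which gives $\alpha\|\Delta_1\|\le400m^2c$. Also $\delta\le100m^2\varepsilon^{1+\theta}$. According to which entry attains the maximum, we have either
$$\alpha\delta\sqrt{mq}\le100m^2\sqrt{2m}\,c\qquad\text{or}\qquad\gamma\sqrt{m\alpha}\;\delta/\varepsilon\le100m^2\sqrt{2mc}.$$
For a small enough constant $c$, Lemma 4 therefore applies and gives (9). This contradicts Lemma 5. ∎

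For comparison, we record the cost of identification in the same setting. Its rate agrees with [8].

**Proposition 1.** *Under the assumptions of Theorem 1, the least length needed to return $\hat G$ with $\|\hat G-G\|_\infty\le\varepsilon$, with probability at least $0.9$ for every $G\in\mathcal G_p$, is $\asymp1+\sigma^2p/\varepsilon^2$.*

*Proof.* For the upper bound, solve (14) with $O=I$ and tolerance $2\zeta s\sqrt p$, and apply (4).

The two plants used for (16) give the same bound for identification, which settles $p=m$. For $p>m$, use (8) with $q=p-m$, $G^0=z^{-L}I$, $J=e_1^T$ and $\Delta_0=16\varepsilon^2$. Under $\pi_0$, we have $\|X\|\le1$, and hence $G_X\in\mathcal G_p$, with probability at least $0.99$.

If $T\le\sigma^2q/(16\varepsilon^2)$, the conditional covariance of $X$ is a scalar matrix no smaller than $(8\varepsilon^2/q)I$. Every ball of radius $\varepsilon$ then has conditional probability at most $\Pr(\chi_q^2\le q/8)\le(e^{7/8}/8)^{q/2}<0.55$. So no method of this length succeeds. ∎

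The table lists the term of (13) that depends on $p$, omitting the factor $\sigma^2$. For $\gamma=2\kappa$, the middle term of (13) is absorbed by the other two.

| Task | $\gamma=2\kappa$ | $\gamma=\infty$ |
|---|---|---|
| Identification (for comparison) | $p\,\varepsilon^{-2}$ | $p\,\varepsilon^{-2}$ |
| Inverse, $L\le\ell<2L$ | $p\,\varepsilon^{-2}$ | $\sqrt p\,\varepsilon^{-2}$ |
| Inverse, $2L\le\ell<3L$, $m\ge2$ | $p\,\varepsilon^{-2/3}$ | $\sqrt p\,\varepsilon^{-4/3}$ |
| Inverse, $3L\le\ell<4L$, $m\ge3$ | $p\,\varepsilon^{-2/7}$ | $\sqrt p\,\varepsilon^{-8/7}$ |
| Inverse, $\ell\ge(m+1)L$ | $p$ | $\sqrt p\,\varepsilon^{-1}$ |

Once a generalized inverse of the data matrix is fixed, the real-time algorithm of [2] is an LTI filter of $y$, and so are the estimators of [4], [7]. Theorem 1 therefore limits every denoising or regularization of these schemes that produces a stable LTI filter.

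Unless $mL\le\ell<(m+1)L$, each plant in the lower bound has a column whose first $L$ Markov parameters vanish. Outside this range, (13) thus remains true when the inherent delay is known to be exactly $L$.

The method that attains (13) is summarized below.

> **Algorithm 1: Inversion from noisy data**
>
> 1. **Setup:** Choose $\ell,\varepsilon,\gamma$, and take $N$ to be a large constant multiple of (13).
> 2. Apply the input of Lemma 1 and form $Y_1,Y_2$.
> 3. Compute an orthonormal basis $O$ of the column space of $Y_1$.
> 4. Find $\hat P\in\mathcal R_n$ satisfying (14).
> 5. Find a stable $F$ satisfying the convex constraints (15).
> 6. **Output:** $K=FO^T$, or $K=0$ if step 4 or 5 is infeasible.

Steps 4 and 5 involve at most $r$ outputs, however large $p$ is.

**Example 1.** For $m=1$ and $\ell=L\ge1$, the plants of Lemma 5 have the form
$$G=\begin{bmatrix}z^{-L}-b\\ b\,v\end{bmatrix},\qquad b=10\varepsilon,$$
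where $v$ is an unknown vector of norm of order one. The exact inverse $[1\ \ v^T/\|v\|^2]$ relies on a direction that appears in the data only with strength of order $b$. At delay $2L$, the filter $[z^{-L}+b\ \ \ 0]$ has error $b^2$ and does not use $v$ at all. The longer cycles in Lemma 5 use additional inputs to defeat this remedy.

**Example 2.** Let $L\ge1$, $\sigma=1$, $\gamma=2\kappa$ and $p\le\varepsilon^{-4/3}$. Identification takes order $p/\varepsilon^2$ samples, and so does inversion with delay $2L-1$. Inversion with delay $2L$ takes order $1/\varepsilon^2$. A single extra step of delay thus saves a factor of order $p$.

## IV. Application to Disturbance Observer

Consider the observer of [2], with a stable filter $K$ as its inversion block and delay $\ell\ge1$. With command $u_0$ and input disturbance $d$, its equations are
$$u_c=u_0-\hat d,\qquad u=u_c+d,\qquad\hat d=Ky-z^{-\ell}u_c .$$
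Put $E=KG-z^{-\ell}I$. Then $\hat d=Eu+z^{-\ell}d+\sigma Kw$, and the input that reaches the plant is
$$u=\Xi\,\big[u_0+(1-z^{-\ell})d-\sigma Kw\big],\qquad\Xi=(I+E)^{-1}.\tag{17}$$
The ideal response in [2] corresponds to $\Xi=I$. We call the observer *$(\varepsilon,\gamma)$-accurate* if $\Xi$ is stable, $\|\Xi-I\|_\infty\le\varepsilon$ and $\|\Xi K\|_\infty\le\gamma$.

**Corollary 1.** *In the setting of Theorem 1, let $\ell\ge\max\{L,1\}$, $\varepsilon\le\varepsilon_0/2$ and $\gamma\ge4\kappa$. The least length of a method that returns an $(\varepsilon,\gamma)$-accurate observer, with probability at least $0.9$ for every $G\in\mathcal G_p$, has the order given in (13).*

*Proof.* If $K$ is an $(\ell,\varepsilon/2,\gamma/2)$-inverse, the small-gain theorem shows that $\Xi$ is stable with $\|\Xi\|_\infty\le2$. Since $\Xi-I=-\Xi E$, the observer is $(\varepsilon,\gamma)$-accurate.

Conversely, accuracy gives $\|\Xi^{-1}\|_\infty\le2$. Since $E=\Xi^{-1}(I-\Xi)$, the filter $K$ is an $(\ell,2\varepsilon,2\gamma)$-inverse. Changing $\varepsilon$ and $\gamma$ by factors of two changes (13) by a bounded factor. ∎

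If $d$ changes by at most $d_1$ in norm per step, the residual $(1-z^{-\ell})d$ in (17) has norm at most $\ell d_1$. With exact data, this favors the shortest delay. With noisy data, moving from $L$ to $2L$ doubles this bound but, in the regime of Example 2, shortens the required experiment by a factor of order $p$. Beyond $(m+1)L$, further delay saves at most a constant factor.

## V. Conclusions

The worst-case length of a noisy experiment needed for delayed LTI inversion has been determined, up to constants, for stable plants of bounded order and gain that have a bounded stable $L$-delay inverse. With bounded gain and delay below $2L$, no method improves on the cost of identification by more than a constant factor. The exponents then improve at each multiple of $L$ and stop improving at $(m+1)L$. The same law governs the disturbance observer of [2].

The constants have not been optimized and may grow exponentially with $n$. Their sharp form remains open, as do the lower bound for $n<mL$ and the effect of process noise.

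## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[2] Y. Eun, J. Lee, and H. Shim, "Data-driven inverse of linear systems and application to disturbance observers," arXiv:2211.07120, 2022.

[3] M. K. Sain and J. L. Massey, "Invertibility of linear time-invariant dynamical systems," *IEEE Trans. Automatic Control*, vol. 14, 1969.

[4] J. Shi, Y. Lian, and C. N. Jones, "Data-driven input reconstruction and experimental validation," arXiv:2203.02827, 2022.

[5] V. K. Mishra, A. Iannelli, and N. Bajcinca, "A data-driven approach to system invertibility and input reconstruction," *IEEE Conf. Decision and Control*, 2023.

[6] J. Lee, N. H. Jo, H. Shim, F. Dörfler, and J. Kim, "Ensuring stability of non-minimal modes in input-output data-driven representation," arXiv:2512.01238.

[7] E. Breukelman, T. Shinohara, J. Lee, and H. Sandberg, "Data-driven unknown input reconstruction for MIMO systems with convergence guarantees," arXiv:2604.08018, 2026.

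[8] Y. Zhang, S. Talebi, and N. Li, "Learning low-dimensional latent dynamics from high-dimensional observations: Non-asymptotics and lower bounds," *Int. Conf. Machine Learning*, 2024, arXiv:2405.06089.

[9] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," arXiv:1805.01626, 2018.

[11] A. Mikusheva and L. Sun, "Inference with many weak instruments," *Review of Economic Studies*, vol. 89, 2022.

[12] J. D. Angrist and A. B. Krueger, "Split-sample instrumental variables estimates of the return to schooling," *J. Business & Economic Statistics*, vol. 13, 1995.

[13] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optimization*, vol. 10, 2000.
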